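# Simultaneous Lifting of Linked Inequalities for Dynamic Knapsack Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loparic, Marchand and Wolsey showed that one particular facet of a restricted dynamic knapsack set, the basic inequality, has the simultaneous lifting property. We prove this property for every *linked* inequality, provided that the variables being lifted were all fixed at one or all fixed at zero. Their capacities and periods are arbitrary. Being linked is a condition on tight points, which must be connected across each division of the horizon into past and future.

The basic inequality is linked. So is every nontrivial facet of a restriction whose free variables have equal capacities. Under the same proviso, facet-defining mixing inequalities therefore lift in polynomial time to facets of discrete lot-sizing sets with varying capacities. We also give conditions under which a lifted inequality is again linked, and obtain the one facet left unexplained in the six-period example of the above authors. Finally we show that their lifting coefficients are NP-hard to compute.

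**Keywords:** Dynamic knapsack sets, simultaneous lifting, facets, mixing inequalities, lot-sizing.

## 1 Introduction

This paper concerns the dynamic knapsack set

$$Y_N(d)=\Big\{(y,\sigma)\in\{0,1\}^n\times R_+:\ \sigma+\sum_{j\le t}a_jy_j\ge d_{1t}\ \text{ for } t\in N\Big\},$$

where $N=\{1,\dots,n\}$, $a\in R^n_+$, $d\in R^n$ and $d_{1t}=d_1+\dots+d_t$. It is the feasible region of discrete lot-sizing with capacities $a_t$, demands $d_t$ and initial stock $\sigma$. It is also a relaxation of capacitated lot-sizing.

The main theorem of Loparic, Marchand and Wolsey [7, Theorem 2.2] fixes some variables at one and takes a specific facet of the restricted set, the *basic inequality*. It states that the fixed variables can be lifted *simultaneously*: the coefficients calculated for each variable on its own are jointly valid and give a facet. The authors ask why this happens, whether the coefficients are NP-hard to compute, and how their inequalities relate to mixing inequalities [5, 10]. They also list a facet of a six-period instance that their theorem does not produce.

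Simultaneous lifting is usually derived from a superadditive lifting function [3, 13]. For a single row this was done by Marchand and Wolsey [8]. For a concave function of a single row it was done by Shi, Prokopyev and Zeng [11] and, with bounded integer variables, by Li, Wang, Chen and Dai [6]. Atamtürk and Muñoz [1] lift bottleneck cover inequalities for capacitated lot-sizing, and Dey and Wolsey [2] lift two-row mixing inequalities in the infinite group relaxation. These works treat particular families of seed inequalities. For general dynamic knapsack sets, the only seeds that we know to have been shown to lift simultaneously are the basic inequality and its complement.

In Section 2 we replace the basic inequality by any *linked* inequality, with the lifted variables all fixed at the same bound. The theorem of [7] and its complemented form are special cases, and the proof uses no formula for the coefficients of the seed. In Section 3 we give further linked inequalities, both for varying capacities and for restrictions with equal capacities. In the latter case every nontrivial facet is linked, so one restriction can have exponentially many admissible seeds, where [7] provides two. Section 4 deals with the complexity of the coefficients.

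## 2 Linked Inequalities for Dynamic Knapsack Sets

Let $e^j$ be the $j$th unit vector, and put $\delta_{10}=0$ for any $\delta\in R^n$. For $U\subseteq N$, the *level* of $z=(y,\sigma)\in\{0,1\}^U\times R$ in period $t$ is

$$p_t(z)=\sigma+\sum_{j\in U,\,j\le t}a_jy_j\qquad(t=0,\dots,n).$$

Define $Y_U(\delta)=\{z: p_t(z)\ge\delta_{1t}\text{ for }t=0,\dots,n\}$. Row $0$ is the constraint $\sigma\ge0$. The convex hull of $Y_U(\delta)$ has dimension $|U|+1$. We call a facet *nontrivial* if $\sigma$ has a nonzero coefficient in it.

Consider a valid inequality for $Y_U(\delta)$, the *seed*,

$$\sigma+\sum_{j\in U}\pi_jy_j\ge\pi_0.\tag{1}$$

A point of $Y_U(\delta)$ is *tight* if it satisfies (1) at equality. Two points are *$k$-adjacent* if their $y$-parts agree on all $j\le k$, or agree on all $j>k$. For a nonempty set $F$ of tight points, let $L_t$ and $H_t$ be the least and greatest values of $p_t$ on $F$.

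**Definition.** The set $F$ is *linked* if

- (L1) for each $k=0,\dots,n$, the graph of $k$-adjacency on $F$ is connected, and
- (L2) for each $j\in U$, either $y_j$ takes both values on $F$, or $a_j\le H_j-L_j$.

Inequality (1) is *linked* if it has a linked set of tight points.

We say that $F$ is *full* if every $y_j$ takes both values on it. For a full set, being linked depends only on the 0-1 vectors in $F$.

**Observation 1** *If (1) has a full linked set $F$, it is facet-defining.*

**Proof.** Suppose that $\sum_jc_jy_j$ is constant on $F$. Then $k$-adjacent members have the same value of $\sum_{j\le k}c_jy_j$, so by (L1) this sum is constant on $F$ for each $k$. Hence each $c_jy_j$ is constant, and $c=0$. Thus $F$ contains $|U|+1$ affinely independent points. ∎

The lifting function of (1) is

$$\psi(h)=\min\Big\{\sigma+\sum_{j\in U}\pi_jy_j-\pi_0:\ (y,\sigma)\in Y_U(\delta+h)\Big\},\qquad h\in R^n .$$

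If (1) is linked, it has a tight point, so $\psi(0)=0$.

**Proposition 2.1** *If (1) is linked, and $h\ge0$ or $h\le0$, then $\psi(h)\ge\sum_{j\in N}\psi(h_je^j)$.*

**Proof.** Split off the last nonzero coordinate of $h$ by the Lemma in Appendix 1, and repeat. ∎

**Theorem 2.2** *Let $U$ and $T$ be disjoint subsets of $N$, and let (1) be linked for $Y_U(\delta)$.*

*(i) If $\delta=d-\sum_{j\in T}a_je^j$ (the variables of $T$ are fixed at one), then*

$$\sigma+\sum_{j\in U}\pi_jy_j\ \ge\ \pi_0+\sum_{j\in T}\psi(a_je^j)(1-y_j)\tag{2}$$

*is valid for $Y_{U\cup T}(d)$.*

*(ii) If $\delta=d$ (the variables of $T$ are fixed at zero), then*

$$\sigma+\sum_{j\in U}\pi_jy_j\ \ge\ \pi_0+\sum_{j\in T}\psi(-a_je^j)\,y_j\tag{3}$$

*is valid for $Y_{U\cup T}(d)$.*

*In both cases, if (1) is facet-defining for $\mathrm{conv}(Y_U(\delta))$, the lifted inequality is facet-defining for $\mathrm{conv}(Y_{U\cup T}(d))$.*

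**Proof.** Put $h^j=a_je^j$ in case (i) and $h^j=-a_je^j$ in case (ii). Take $(y,\sigma)\in Y_{U\cup T}(d)$, and let $S$ be the set of $j\in T$ for which $y_j$ differs from its fixed value. Then $(y^U,\sigma)\in Y_U(\delta+\sum_{j\in S}h^j)$. By Proposition 2.1,

$$\sigma+\sum_{j\in U}\pi_jy_j-\pi_0\ \ge\ \psi\Big(\sum_{j\in S}h^j\Big)\ \ge\ \sum_{j\in S}\psi(h^j),$$

which proves validity.

For the last claim, take $|U|+1$ affinely independent tight points of (1), with the variables of $T$ at their fixed value. For each $j\in T$ add a minimizer of $\psi(h^j)$, with $y_j$ switched and the rest of $T$ fixed. These $|U|+|T|+1$ points are tight and affinely independent. ∎

The minimizers just used show that no coefficient can be improved, even with the rest of $T$ fixed. So every order of sequential lifting gives (2) or (3).

To recover the result of [7], let

$$\bar\delta_{1t}=\max_{0\le s\le t}\delta_{1s},\qquad M=\bar\delta_{1n},\qquad r_j=M-\bar\delta_{1,j-1}.$$

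The basic inequality [7, Proposition 2.1], which is valid for $Y_U(\delta)$, is

$$\sigma+\sum_{j\in U}\min[a_j,r_j]\,y_j\ge M.\tag{4}$$

The complemented inequalities of [7] are obtained by substituting $1-y_j$ for $y_j$, reversing time, and using the final stock in place of $\sigma$.

**Corollary 2.3** *The basic inequality and its complement have full linked sets. Theorem 2.2 of [7] and its complemented form are thus special cases of (2) and (3).*

**Proof.** Inequality (4) is tight at $(0,M)$ and at $(e^j,M-\min[a_j,r_j])$ for $j\in U$. Vectors differing in one coordinate are $k$-adjacent for all $k$, so these points form a full linked set.

In the original variables, the complement of (4) has the form (1). It has tight points with $y=\underline1$ and $y=\underline1-e^j$ for $j\in U$, and the same argument applies. ∎

Next we show when the theorem can be applied a second time.

**Proposition 2.4** *In the setting of Theorem 2.2, let $F$ be a linked set for (1). Suppose that each $j\in T$ satisfies one of the following:*

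*(a) $a_j\le H_j-L_j$;*

*(b) the minimum defining the coefficient of $y_j$ is attained by a vector that agrees with some member of $F$ before period $j$, and with some member of $F$ after period $j$.*

*Then the lifted inequality has a linked set whose widths $H_t-L_t$ are at least those of $F$.*

**Proof.** Extend the members of $F$ by the fixed values on $T$. This preserves (L1) and all widths. For each $j$ satisfying (b), add the minimizer with $y_j$ switched. This tight point is $k$-adjacent to the first of its two members if $k<j$, and to the second if $k\ge j$. So (L1) still holds, and no width decreases. Condition (L2) holds on $U$ as before, and on $T$ by (a) or because $y_j$ now takes both values. ∎

**Corollary 2.5** *Fix the variables of $N\setminus U$ at 0-1 values, and let (1) be a linked facet of the restriction. Let $K\subseteq N\setminus U$ consist of periods with $a_j\le H_j-L_j$, and suppose that the variables outside $U\cup K$ are all fixed at the same value. Lift the variables of $K$ sequentially, in any order. Then the remaining variables lift simultaneously, giving a facet of $\mathrm{conv}(Y_N(d))$.*

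**Proof.** Apply Theorem 2.2 and Proposition 2.4(a) to the elements of $K$ one at a time, and then apply Theorem 2.2 to the rest. ∎

**Example 1** Theorem 2.2 can fail if connectivity is lost for a single $k$. Take $a=(2,2,5,2,3,3)$ and $d=(0,0,0,0,0,6)$, and fix $y_5=y_6=0$. The facet

$$\sigma+y_1+y_2+2y_3+y_4\ge3$$

is tight for $y=0010,\ 1010,\ 0110,\ 0011,\ 1101$. These points satisfy (L1) except at $k=2$. Lifted individually, $y_5$ and $y_6$ each get coefficient 1 on the left. The resulting inequality cuts off the feasible point $y=e^5+e^6$, $\sigma=0$.

The common bound is also needed. Take $a=(2,4,4)$ and $d=(0,0,5)$, and fix $y_2=0$, $y_3=1$. Lifting the two variables individually into the basic inequality $\sigma+y_1\ge1$ gives $\sigma+y_1+y_2+3y_3\ge4$. This cuts off the feasible point $y=(1,1,0)$, $\sigma=0$.

## 3 Linked Inequalities and Lot-Sizing

### 3.1 Discrete Lot-Sizing with Varying Capacities

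In [7] every variable that is not fixed at one belongs to the seed. We now keep a third set $Z$ at zero and lift it last.

**Theorem 3.1** *Let $(U,T,Z)$ be a partition of $N$ with $a_j\le a_i$ for all $j\in T$ and $i\in U$. The capacities in $Z$ are unrestricted. Fix $T$ at one and $Z$ at zero, and take the basic inequality on $U$. Lift $T$ by (2), and then lift $Z$ into the resulting inequality by (3). The result is a facet of $\mathrm{conv}(Y_N(d))$.*

**Proof.** It suffices to verify condition (b) of Proposition 2.4 for the linked set of Corollary 2.3. Fix $j\in T$. Among the minimizers $(y,\sigma)$ of $\psi(a_je^j)$, choose one whose support $Q\subseteq U$ is smallest. We show that $Q$ has at most one element on each side of $j$.

An element $i\in Q$ with $a_i\le r_i$ could be removed at no cost by adding $a_i$ to $\sigma$. So every $i\in Q$ has coefficient $r_i<a_i$.

Suppose that $|Q|\ge2$, and let $i<i'$ be its first two elements. The rows before $i$ give $\sigma\ge M-r_i$. From period $i'$ on, these two elements already give a level of at least $M+a_{i'}\ge M+a_j$, which satisfies every row. Hence $Q=\{i,i'\}$.

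If $i'<j$, the point $(e^{i'},M)$ is feasible. Its cost is $M+r_{i'}\le\sigma+r_i+r_{i'}$, contradicting the choice of $Q$.

If $j<i$, then $\sigma+a_i\ge\delta_{1s}+a_j$ for every $s<i'$. For $s<i$ this follows from $\sigma\ge\delta_{1s}$ and $a_i\ge a_j$, and for $s\ge i$ it is row $s$. Therefore $\sigma+r_{i'}+a_i\ge M+a_j$. So $(e^i,\sigma+r_{i'})$ is feasible at the same cost, again a contradiction.

Thus $i<j<i'$, as required. ∎

**Example 2** Consider the instance of [7], with $d=(2,3,2,0,3,1)$ and $a=(7,6,5,5,3,2)$. Take $U=\{1,5\}$, $T=\{3\}$ and $Z=\{2,4,6\}$. The capacity hypothesis of Theorem 3.1 fails, but Proposition 2.4(b) applies directly because $U$ has only one element on each side of period 3.

The basic inequality is $\sigma+6y_1+y_5\ge6$. Lifting $y_3$ gives the linked facet

$$\sigma+6y_1+2y_3+y_5\ge8 .$$

When $y_2$, $y_4$ or $y_6$ alone is set to one, the minimum of the left-hand side is 3, 6 or 7 respectively. By Theorem 2.2(ii),

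$$\sigma+6y_1+5y_2+2y_3+2y_4+y_5+y_6\ge8$$

is facet-defining. Of the 22 facets listed in [7, Appendix 2], this is the one not obtained there. All 22 therefore follow from Theorem 2.2.

### 3.2 Discrete Lot-Sizing with Some Equal Capacities

When the capacities in $U$ are equal, the nontrivial facets of $\mathrm{conv}(Y_U(\delta))$ are mixing inequalities [5, 9, 10]. We do not need their explicit form. The rounding used below is classical, being that of Stanley's triangulation of the cube [12] and of Hajek's multimodular functions [4].

**Theorem 3.2** *If $a_j=C>0$ for all $j\in U$, every nontrivial facet of $\mathrm{conv}(Y_U(\delta))$ has a full linked set. Consequently, if the variables of $N\setminus U$ are all fixed at one or all fixed at zero, every such facet lifts simultaneously to a facet of $\mathrm{conv}(Y_N(d))$, whatever the capacities outside $U$.*

**Proof.** Scale so that $C=1$, and write the facet as (1). Let

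$$y(t)=\sum_{j\in U,\,j\le t}y_j,\qquad g(y)=\max_{0\le t\le n}\big(\delta_{1t}-y(t)\big).$$

Tight points have $\sigma=g(y)$, and their $y$-parts have a full-dimensional convex hull. Choose $\xi\in(0,1)^U$ in this hull so that the numbers $\xi(t)$, $t\in U\cup\{0\}$, have distinct fractional parts. Write $\xi=\sum_i\lambda_iy^i$ as a convex combination of tight vectors.

For $\theta\in[0,1)$ define $y^\theta\in\{0,1\}^U$ by $y^\theta(t)=\lfloor\xi(t)+\theta\rfloor$. Then $\int_0^1y^\theta\,d\theta=\xi$. We first show that every $y^\theta$ is tight.

For $\varphi\in[0,1)$ consider the convex function

$$G_\varphi(y)=\max_{0\le t\le n}\big(\lfloor\delta_{1t}+\varphi\rfloor-y(t)\big).$$

For integer $y$ we have $G_\varphi(y)=\lfloor g(y)+\varphi\rfloor$, so $\int_0^1G_\varphi(y)\,d\varphi=g(y)$. Also $G_\varphi(y^\theta)=\lceil G_\varphi(\xi)-\theta\rceil$, so $\int_0^1G_\varphi(y^\theta)\,d\theta=G_\varphi(\xi)$. Hence

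$$\int_0^1g(y^\theta)\,d\theta=\int_0^1G_\varphi(\xi)\,d\varphi\le\sum_i\lambda_ig(y^i)=\pi_0-\pi\xi .$$

So the mean of $g(y^\theta)+\pi y^\theta$ is at most $\pi_0$, while by validity each value is at least $\pi_0$. Each vector $y^\theta$ occurs on an interval of positive length. It follows that all the points $(y^\theta,g(y^\theta))$ are tight.

These points form a full set, since $0<\xi_j<1$. To check (L1), let $t^+$ be the successor of $t$ in $U$. As $\theta$ runs through $[0,1)$ and returns to $0$, the vector $y^\theta$ makes a closed walk with one step for each $t\in U\cup\{0\}$.

The step for $t\in U$ occurs when $\xi(t)+\theta$ reaches an integer. It changes only $y_t$ and, if $t^+$ exists, $y_{t^+}$. The step for $t=0$ is the return to $\theta=0$, and it changes only the first variable.

For a given $k$, only the step with $t\le k<t^+$ can change variables on both sides of $k$. All other steps join $k$-adjacent points, and a closed walk remains connected when one step is removed. This proves (L1). The last assertion follows from Theorem 2.2. ∎

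This supplies a connection of the kind sought in [7]: the basic inequality and the facet-defining mixing inequalities are all linked, and they lift for the same reason. The seeds provided by Theorem 3.2 can go far beyond the inequalities of [7], as the next result shows. It is proved in Appendix 2.

**Proposition 3.3** *For each integer $\nu\ge2$ there is an instance with $n=3\nu^2$ and unit capacities having $2^{\nu^2}-1$ distinct linked facets, of which at most $(\nu+1)^\nu+\nu2^\nu$ arise from the lifted inequalities of [7] and their complements.*

### 3.3 Capacitated Lot-Sizing

Let

$$X^{CLS}=\{(x,y,s)\in R^n_+\times\{0,1\}^n\times R^{n+1}_+:\ s_{t-1}+x_t=d_t+s_t,\ x_t\le a_ty_t\text{ for }t\in N\}.$$

Every valid inequality for $Y_N(d)$ is valid for $X^{CLS}$ with $\sigma=s_0$. Since Proposition 2.1 allows arbitrary real $h$ of one sign, the pairs $(x_j,y_j)$ can also be lifted simultaneously.

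**Corollary 3.4** *Let (1) be linked for $Y_U(d)$. For each $j\in N\setminus U$, let $\lambda_j,\mu_j$ satisfy $\lambda_jx+\mu_j\ge-\psi(-xe^j)$ for all $x\in[0,a_j]$. Then*

$$s_0+\sum_{j\in U}\pi_jy_j+\sum_{j\in N\setminus U}(\lambda_jx_j+\mu_jy_j)\ge\pi_0$$

*is valid for $X^{CLS}$.*

**Proof.** For $(x,y,s)\in X^{CLS}$ we have $(y^U,s_0)\in Y_U(d-\sum_{j\notin U}x_je^j)$. Proposition 2.1 gives

$$s_0+\sum_{j\in U}\pi_jy_j-\pi_0\ge\sum_{j\notin U}\psi(-x_je^j).$$

Finally $-\psi(-x_je^j)\le\lambda_jx_j+\mu_jy_j$. This holds by hypothesis if $y_j=1$, and because $x_j=0$ if $y_j=0$. ∎

## 4 Computation of the Coefficients

We first answer the complexity question raised in [7].

**Proposition 4.1** *Computing the coefficient $\psi(a_je^j)$ for the basic inequality is NP-hard, even if $|T|=1$ and $a$ and $d$ are nonnegative integer vectors.*

**Proof.** Take a Subset Sum instance with positive integers $c_1\ge\dots\ge c_m$ and target $b>0$. Let $n=m+2$, $T=\{n\}$ and $U=N\setminus T$. Put

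$$a_1=3c_1,\qquad a_{i+1}=2c_i\ \ (1\le i\le m),\qquad a_n=2b+2c_1,$$

$$\delta_{1i}=c_1-c_i\ \ (1\le i\le m),\qquad \delta_{1,m+1}=\delta_{1n}=c_1 .$$

Then $d=\delta+a_ne^n\ge0$. With $W=\sum_{i=1}^mc_iy_{i+1}$, the basic inequality is $\sigma+c_1y_1+W\ge c_1$. The last row of the problem defining $\psi(a_ne^n)$ is

$$\sigma+3c_1y_1+2W\ge3c_1+2b .$$

If $y_1=0$, the objective $\sigma+W-c_1$ is at least $b+c_1/2$. If $y_1=1$, the other rows hold automatically, and the objective satisfies $\sigma+W\ge b+\sigma/2$. It equals $b$ exactly when $\sigma=0$ and $W=b$. So $\psi(a_ne^n)\le b$ if and only if some subset of the $c_i$ sums to $b$. ∎

The difficulty comes from the capacities in the seed, and not from those being lifted.

**Proposition 4.2** *Let $\Lambda$ be the set of subset sums of $(a_j)_{j\in U}$. For any seed (1) and any $h$, the value $\psi(h)$ can be found by a shortest path computation in an acyclic graph with $O(n^2|\Lambda|)$ arcs.*

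**Proof.** Let $R_t=\delta_{1t}+h_{1t}$. For a given $y$, the least feasible $\sigma$ is $\rho_0$, where

$$\rho_n=R_n,\qquad \rho_{t-1}=\max[R_{t-1},\ \rho_t-a_ty_t],$$

and $y_t=0$ for $t\notin U$. Each $\rho_t$ has the form $R_s-\lambda$ with $0\le s\le n$ and $\lambda\in\Lambda$. Take the pairs $(t,\rho_t)$ as nodes, and the at most two choices of $y_t$ as arcs of cost $\pi_ty_t$. Give each node $(0,\rho_0)$ the terminal cost $\rho_0-\pi_0$. The cheapest path from $(n,R_n)$ has cost $\psi(h)$. ∎

The computation is thus pseudopolynomial for integer capacities. It is polynomial when $U$ contains a bounded number of distinct capacities. In particular, given the seed, each facet of Theorem 3.2 is computed in polynomial time.

## 5 Conclusions

The simultaneous lifting found in [7] is a consequence of the way in which the tight points of the seed can be cut and rejoined in time. It holds for all linked seeds when the lifted variables are fixed at a common bound, and it can be repeated under the conditions of Proposition 2.4.

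Being linked is a sufficient condition, and we do not characterize all seeds that lift simultaneously. Nor do we claim a complete description of $\mathrm{conv}(Y_N(d))$ for varying capacities. Separation of the new inequalities, and their performance in branch-and-cut, remain to be studied.

## Appendix 1

As in [7, Appendix 1], we build two feasible solutions from one optimal solution. Here they are obtained by crossing that solution with members of a linked set.

**Lemma** *Let (1) be linked and $k\in N$. Let $u,v\in R^n$ satisfy $u_j=0$ for $j>k$ and $v_j=0$ for $j\le k$. If $u,v\ge0$ or $u,v\le0$, then $\psi(u+v)\ge\psi(u)+\psi(v)$.*

**Proof.** In this proof $\sigma$ may be negative. The cost of $z=(y,\sigma)$ is $c(z)=\sigma+\pi y$. We say that $z$ *covers* $R=(R_0,\dots,R_n)$ if $p_t(z)\ge R_t$ for all $t$. Let $V(R)$ be the least cost of covering $R$. Adding a constant to every entry of $R$ adds the same constant to $V(R)$.

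Let $F$ be a linked set and put $D_t=\delta_{1t}$, so that $L_t\ge D_t$ for all $t$. Define

$$R_t=D_t+u_{1t}+v_{1t}-u_{1n},\qquad R'_t=D_t+u_{1t}-u_{1n},\qquad R''_t=D_t+v_{1t}.$$

Then

$$\psi(u+v)=V(R)+u_{1n}-\pi_0,\qquad \psi(u)=V(R')+u_{1n}-\pi_0,\qquad \psi(v)=V(R'')-\pi_0 .$$

So we must prove that

$$V(R')+V(R'')\le V(R)+\pi_0.\tag{5}$$

Note that

$$(R'_t,R''_t)=(R_t,D_t)\ \text{ for }t\le k,\qquad (R'_t,R''_t)=(D_t,R_t)\ \text{ for }t\ge k.\tag{6}$$

If $u,v\ge0$, then $R_t\le D_t$ for $t\le k$ and $R_t\ge D_t$ for $t\ge k$. If $u,v\le0$, both inequalities are reversed. In either case $R\le D$ on one side of $k$, and $R\ge D$ on the other.

Let $z=(y,\sigma)$ attain $V(R)$, and put $q_t=p_t(z)\ge R_t$. Call $t$ *high* if $q_t>H_t$, *low* if $q_t<L_t$, and *inside* otherwise.

**Claim 1.** *A high period and a low period are never consecutive.*

If $t\notin U$, then $q$, $L$ and $H$ have the same values at $t-1$ and $t$. If $t\in U$, we show that

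$$L_t\le H_{t-1}\qquad\text{and}\qquad L_{t-1}+a_t\le H_t.\tag{7}$$

Suppose first that $y_t$ takes both values on $F$. A member with $y_t=0$ gives the first inequality, and a member with $y_t=1$ gives the second.

Otherwise $y_t$ has a constant value $\varepsilon$ on $F$. Then $L_t=L_{t-1}+\varepsilon a_t$ and $H_t=H_{t-1}+\varepsilon a_t$, and (7) follows from $a_t\le H_t-L_t$.

Now $q_{t-1}\le q_t\le q_{t-1}+a_t$. By (7), if $t-1$ is high then $q_t>L_t$, and if $t-1$ is low then $q_t<H_t$. This proves the claim.

**Claim 2.** *If $m$ is inside, or $m\in\{-1,n+1\}$, there are points $z',z''$ with $c(z')+c(z'')=c(z)+\pi_0$ such that, for $t\in\{0,\dots,n\}$,*

$$\begin{aligned}p_t(z')&\ge q_t,& p_t(z'')&\ge L_t&&\text{if }t\le m,\\ p_t(z')&\ge L_t,& p_t(z'')&\ge q_t&&\text{if }t\ge m.\end{aligned}\tag{8}$$

For $m=-1$ take any $z'\in F$ and $z''=z$. For $m=n+1$ take $z'=z$ and any $z''\in F$.

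Let $m$ be inside. By (L1), a path of $m$-adjacent members of $F$ leads from level $L_m$ to level $H_m$. Hence there are $m$-adjacent, possibly equal, members $z^1=(y^1,\sigma^1)$ and $z^2=(y^2,\sigma^2)$ with

$$\alpha=q_m-p_m(z^1)\ge0,\qquad\beta=p_m(z^2)-q_m\ge0 .$$

Write $y|\hat y$ for the vector equal to $y$ in periods $j\le m$ and to $\hat y$ in periods $j>m$.

*Case 1: $y^1$ and $y^2$ agree after $m$.* Put

$$z'=(y|y^1,\ \sigma),\qquad z''=(y^2|y,\ \sigma^2).$$

The levels of $z'$ are $q_t$ for $t\le m$ and $p_t(z^1)+\alpha$ for $t\ge m$. The levels of $z''$ are $p_t(z^2)$ for $t\le m$ and $q_t+\beta$ for $t\ge m$. Since $y^2|y^1=y^2$, the total cost is $c(z)+c(z^2)=c(z)+\pi_0$.

*Case 2: $y^1$ and $y^2$ agree up to $m$.* Now $\alpha+\beta=\sigma^2-\sigma^1$. Put

$$z'=(y|y^2,\ \sigma+\beta),\qquad z''=(y^1|y,\ \sigma^1+\alpha).$$

The levels of $z'$ are $q_t+\beta$ for $t\le m$ and $p_t(z^2)$ for $t\ge m$. The levels of $z''$ are $p_t(z^1)+\alpha$ for $t\le m$ and $q_t$ for $t\ge m$. Since $y^1|y^2=y^2$, the total cost is again $c(z)+c(z^2)$.

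In both cases (8) holds, and the claim is proved.

It remains to choose $m$.

- If $k$ is inside, let $m=k$.
- If $k$ is high, move from $k$ into the side on which $R\le D$, and let $m$ be the first period that is not high.
- If $k$ is low, move from $k$ into the side on which $R\ge D$, and let $m$ be the first period that is not low.

If the search runs off the horizon, let $m=-1$ or $m=n+1$ accordingly. Otherwise $m$ is inside by Claim 1. Take $z'$ and $z''$ from Claim 2.

For $t\le\min[k,m]$ and for $t\ge\max[k,m]$, relations (6) and (8), together with $q_t\ge R_t$ and $L_t\ge D_t$, give

$$p_t(z')\ge R'_t\qquad\text{and}\qquad p_t(z'')\ge R''_t.\tag{9}$$

For $t$ strictly between $k$ and $m$, the choice of $m$ leaves two possibilities. Either $t$ is high and $q_t>L_t\ge D_t\ge R_t$, or $t$ is low and $L_t>q_t\ge R_t\ge D_t$. In both,

$$\min[q_t,L_t]\ge\max[R_t,D_t],$$

so (9) again follows from (6) and (8).

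Thus $z'$ covers $R'$ and $z''$ covers $R''$, at total cost $V(R)+\pi_0$. This is (5). ∎

## Appendix 2

**Proof of Proposition 3.3.** Let $m=\nu^2$ and $f_0=0$, and put

$$f_{(u-1)\nu+v}=\frac{u\nu-v+1}{m+1}\qquad(1\le u,v\le\nu).$$

The sequence $f_1,\dots,f_m$ consists of $\nu$ decreasing runs of length $\nu$, each lying above the previous one. Let $b_0=0$, and choose $b_i$ with fractional part $f_i$ and $1<b_i-b_{i-1}<2$. Set $d_{3i}=b_i-b_{i-1}$, and let all other demands be zero.

With $y(t)=\sum_{j\le t}y_j$ and $w_i=\lceil b_i\rceil-y(3i)$, the constraints are $\sigma\ge0$ and $\sigma\ge f_i+w_i-1$ for $1\le i\le m$.

Take a nonempty set $S=\{i_1,\dots,i_k\}\subseteq\{1,\dots,m\}$, ordered by increasing $f$, and let $i_0=0$. Its mixing inequality [5, 10] is

$$\sigma\ge\sum_{r=1}^k(f_{i_r}-f_{i_{r-1}})\,w_{i_r}.\tag{10}$$

Different sets $S$ give different inequalities.

*Tight points.* Let $q=\max_rw_{i_r}$. If $q\le0$, the right-hand side of (10) is at most $0\le\sigma$. If $q\ge1$ and $r$ is the last index attaining $q$, the right-hand side is at most

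$$f_{i_r}+(q-1)f_{i_k}\le f_{i_r}+q-1\le\sigma .$$

So (10) is valid. Since $f_{i_k}<1$, a feasible point is tight exactly when, for some $r\in\{0,\dots,k\}$,

$$\sigma=f_{i_r},\qquad w_{i_1}=\dots=w_{i_r}=1,\qquad w_{i_{r+1}}=\dots=w_{i_k}=0.\tag{11}$$

Equivalently, $\sigma=f_{i_r}$ and $y(3i)=\lceil b_i-\sigma\rceil$ for all $i\in S$.

*Inequality (10) defines a facet.* For each $r$ there is a tight point with $y(3i)=\lceil b_i-f_{i_r}\rceil$ for every $i$. Each block $\{3i-2,3i-1,3i\}$ then contains one or two ones.

Suppose that $cy$ is constant on the tight points. Permuting entries within a block shows that $c$ is constant on each block, so $cy=\sum_i\kappa_iy(3i)$. For $i\notin S$ we can raise $y(3i)$ by one, keep the other sums $y(3i')$ unchanged, and remain tight. Hence $\kappa_i=0$. Comparing the points for $r-1$ and $r$ then gives $\kappa_{i_r}=0$. So $c=0$, and (10) is facet-defining. It is linked by Theorem 3.2.

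*Comparison with [7].* By the proof of Corollary 2.3, a lifted inequality of [7] has a tight vector $y^0$ that remains tight, with a suitable $\sigma$, when any one of its zeros is changed to one. Suppose that (10) has such a vector.

Let $i^-<i$ be consecutive elements of $S\cup\{0\}$ in the natural order. By (11), the number of ones of $y^0$ in periods $3i^-+1,\dots,3i$ lies between $i-i^-$ and $2(i-i^-)$. So these periods contain both a zero and a one. Changing such a zero to one lowers $w$ by one on $\{i'\in S:i'\ge i\}$, and nowhere else in $S$.

Taking $i=\min S$ and using (11) shows that $w=1$ throughout $S$ at $y^0$. By (11) again, each set $\{i'\in S:i'\ge i\}$ is then a final segment of $S$ in the order of $f$. Thus $f$ increases along $S$.

For a complemented inequality, any one of $y^0$ can be changed to zero. The same reasoning gives $w=0$ on $S$, and shows that $f$ decreases along $S$.

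An increasing set contains at most one element of each run, and a decreasing set lies within a single run. There are therefore at most $(\nu+1)^\nu+\nu2^\nu$ such sets $S$. ∎
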